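# Sharp exponential rates of approximate blind deconvolution for autoregressive covariance matrix inverses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf W$ be the inverse of the $N\times N$ autocovariance matrix of a fixed stationary autoregressive process, and let $\rho$ be the largest modulus of its characteristic roots. We assume that the roots of modulus $\rho$ are simple and that the model is not purely seasonal; this covers every stationary AR(1) model. For large $N$ and every window length $L$, we determine how closely $\mathbf W$ can be approximated by a convolution $\mathbf A*\mathbf B$ with $\mathbf A$ of size $L\times L$. For non-negative definite factors, the least error is $\rho^{D_+}$ up to a factor polynomial in $N$. For arbitrary real factors, it is $\rho^{D+O(N^{1/2+\nu})}$ for every $\nu>0$. The integers $D_+$ and $D$ depend only on $N$ and $L$ and are read off from the factorizations of $1+t+\dots+t^{N-1}$. In particular, with non-negative definite factors and the best window, the error is $N^{O(1)}\rho^{N/2}$ for even $N$ but at least $N^{-20}$ for prime $N$.

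## 1 Introduction

For a square matrix $\mathbf U=(u_{i,j})_{i,j\ge0}$, put $G_{\mathbf U}(t,s)=\sum u_{i,j}t^is^j$ and call this its generating function (gf). Let $2\le L\le N-1$ and $K=N-L+1$. The convolution of an $L\times L$ matrix $\mathbf A$ and a $K\times K$ matrix $\mathbf B$ is the $N\times N$ matrix $\mathbf A*\mathbf B$ with gf $G_{\mathbf A}G_{\mathbf B}$.

Fix a stationary AR($p$) process, $p\ge1$, with unit innovation variance and with polynomial
$$\alpha(t)=1-\phi_1t-\dots-\phi_pt^p=\prod_{i=1}^p(1-\lambda_it),\qquad \phi_p\ne0,\qquad \rho=\max_i|\lambda_i|<1 .$$
Let $\mathbf W$ be the inverse of its $N\times N$ autocovariance matrix. We study
$$E(N,L)=\inf_{\mathbf A,\mathbf B\ \text{real}}\|\mathbf W-\mathbf A*\mathbf B\|,\qquad E_+(N,L)=\inf_{\mathbf A,\mathbf B\succeq0}\|\mathbf W-\mathbf A*\mathbf B\|,$$
where the norm is spectral and $\succeq0$ means real, symmetric and non-negative definite.

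Write $\mathsf C_{N-1}(t)=1+t+\dots+t^{N-1}$. A *split* is a pair $(a,b)$ of real polynomials of degrees $L-1$ and $K-1$ with $ab=\mathsf C_{N-1}$ and $a(0)=b(0)=1$. Its *gap* is the largest $d$ such that $a\equiv1$ or $b\equiv1\pmod{t^d}$. Let $D=D(N,L)$ be the largest gap of a split, and let $D_+=D_+(N,L)$ be the largest gap of a split with non-negative coefficients. In each case the value is $0$ if there is no such split.

Except in Remark 2, we assume the following.

**Condition A.** The roots $\lambda_i$ of modulus $\rho$ are simple, and $\alpha$ is not a polynomial in $t^m$ for any $m\ge2$.

Every stationary AR(1) model satisfies Condition A. A stationary AR(2) model satisfies it exactly when $\phi_1\ne0$ and $\phi_1^2+4\phi_2\ne0$. We prove that, for any $\nu>0$, all large $N$ and all $L$,
$$\rho^{D+N^{1/2+\nu}}\le E\le\rho^{D-N^{1/2+\nu}},\qquad N^{-20}\rho^{D_+}\le E_+\le C\rho^{D_+},$$
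where $C$ depends only on $\alpha$.

Section 2 explains the origin of the problem and reviews earlier work. Section 3 collects facts about generating functions. In Section 4 we attach a split to every accurate approximation and show that its power sums are nearly constant. The bounds for $E$ are proved in Section 5 and those for $E_+$ in Section 6. Section 7 summarizes the results.

## 2 Motivation: the accuracy of matrix norms in HSLRA

In Hankel structured low-rank approximation (HSLRA), a series $\mathbf z\in\mathbb R^N$ is represented by its $L\times K$ Hankel matrix $\mathbf Z$. For Gaussian noise, the likelihood leads to the squared norm $\mathbf z^\top\mathbf W\mathbf z$. Subspace methods work instead with $\operatorname{tr}(\mathbf{AZBZ}^\top)$, where $\mathbf A,\mathbf B\succeq0$. Golyandina and Zhigljavsky [5, Theorem 1] showed that this trace equals $\mathbf z^\top(\mathbf A*\mathbf B)\mathbf z$. The eigenvalues of $\mathbf W$ lie between the minimum and the maximum of $|\alpha|^2$ on the unit circle. Hence $E_+$ is, up to constants, the smallest attainable worst-case relative discrepancy between the two squared norms. Requiring positive definite factors does not change the infimum.

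The paper [5] studies the equation $\mathbf W=\mathbf A*\mathbf B$ for $p\le2$, and for general $p$ with diagonal $\mathbf B$. It concludes that for stationary noise the weights can be matched only approximately, but it does not estimate the error. For white noise, exact diagonal weights are studied in [8] and approximate ones in [9]; the review [3] surveys the subject. We have not found earlier lower bounds for $E$ or $E_+$.

Two known algebraic facts enter our construction. One is the description of non-negative splits by Krasner and Ranulac [6], recalled below. The other is the factorization of reproducing kernels under composition of Blaschke products (see, e.g., [1]), which underlies the identity used in Section 6.1.

## 3 Generating functions of inverse autocovariance matrices and splits

Constants $c,C>0$, and those implied by $O(\cdot)$, depend only on $\alpha$, and in Section 5 also on $\nu$. The length $N$ is always sufficiently large. We write $\|\cdot\|_\infty$ for the maximum on the unit circle and $\|\cdot\|_1$ for the sum of the moduli of the coefficients. Put $\tau_j=2\pi j/N$ and $\omega=e^{2\pi\mathrm i/N}$.

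### 3.1 Inverse autocovariance matrices

Let $\beta$ be a real polynomial of degree less than $n$, with $\beta(0)=1$ and no zeros in $|t|\le1$. Let $\mathbf W_n(\beta)$ be the inverse of the $n\times n$ autocovariance matrix of the corresponding process, so that $\mathbf W=\mathbf W_N(\alpha)$. The Gohberg–Semencul formula [4] states that
$$(1-ts)\,G_{\mathbf W_n(\beta)}(t,s)=\beta(t)\beta(s)-(ts)^n\beta(1/t)\beta(1/s).\tag{1}$$
Equivalently, $\mathbf W_n(\beta)=\mathbf T_1\mathbf T_1^\top-\mathbf T_2\mathbf T_2^\top$, where $\mathbf T_1,\mathbf T_2$ are the lower triangular Toeplitz matrices with symbols $\beta(t)$ and $t^n\beta(1/t)$. Therefore
$$\|\mathbf W_n(\beta_1)-\mathbf W_n(\beta_2)\|\le2\|\beta_1-\beta_2\|_\infty(\|\beta_1\|_\infty+\|\beta_2\|_\infty).\tag{2}$$

Powers of $\alpha$ are defined by $\log\alpha(0)=0$. In the annulus $\rho<|t|<1/\rho$, put
$$u(t)=t\,\alpha(1/t)^{1/N}\alpha(t)^{-1/N}.$$
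Then $u(1/t)=1/u(t)$, and (1) becomes
$$(1-ts)\,G_{\mathbf W}(t,s)=\alpha(t)\alpha(s)\bigl(1-u(t)^Nu(s)^N\bigr).\tag{3}$$

Write $u(e^{\mathrm ix})=e^{\mathrm i\psi(x)}$. The function $\psi(x)-x$ is odd, $2\pi$-periodic and real on $\mathbb R$. It is holomorphic and $O(1/N)$ in every fixed closed substrip of $|\operatorname{Im}x|<\log(1/\rho)$. The inverse function of $\psi$ therefore has the form $\chi(x)=x+\xi(x)$, where $\xi$ has the same properties.

### 3.2 Fractional powers of $\alpha$

Let $\lambda_1,\dots,\lambda_q$ be the roots of modulus $\rho$. The next lemma is Darboux's classical estimate, made uniform in the exponent.

**Lemma 1.** *Let $0\le\theta\le1$ and $|\vartheta|\le1$. For $n\ge1$, the Laurent coefficients of $h(t)=\alpha(t)^\theta\alpha(1/t)^\vartheta$ satisfy*
$$h_n=\theta n^{-1-\theta}\Bigl(\sum_{i=1}^q\kappa_i\lambda_i^n+O(\rho^n/n)\Bigr).$$
*Here the $\kappa_i$ do not depend on $n$, $|\kappa_i|\le C$, and $|\kappa_i|\ge c$ if $\theta\le1/2$.*

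*Proof.* Fix $R>1/\rho$ with $R|\lambda_i|<1$ for $i>q$. Deform the Cauchy integral for $h_n$ to the circle $|t|=R$ together with the cuts $t=x/\lambda_i$, $1\le x\le R\rho$, $i\le q$. On the circle we may subtract $\alpha(1/t)^\vartheta$, which has no positive powers. The circle then contributes $O(\theta R^{-n})$. The $i$-th cut contributes
$$-\frac{\sin\pi\theta}{\pi}\lambda_i^n\int_1^{R\rho}(x-1)^\theta\bigl(\kappa_i'+O(x-1)\bigr)x^{-n-1}dx,\qquad \kappa_i'=\alpha(\lambda_i)^\vartheta\prod_{j\ne i}(1-\lambda_j/\lambda_i)^\theta .$$
Since $\lambda_i$ is simple, $c\le|\kappa_i'|\le C$. The integral equals $\Gamma(1+\theta)n^{-1-\theta}(\kappa_i'+O(1/n))$, and the lemma follows. ∎

### 3.3 Splits

Both polynomials of a split are palindromic and positive at $t=1$. If $a\equiv1\pmod{t^d}$, then also $(1-t)b=(1-t^N)/a\equiv1\pmod{t^d}$. The degrees of $a$ and $(1-t)b$ add up to $N$. Hence every gap is at most $\min(L,K,N/2)$.

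By [6], the non-negative splits correspond to chains of divisors $1=n_0<n_1<\dots<n_r=N$, where $n_{i-1}\mid n_i$ and $r\ge2$. One polynomial is the product of the factors $(1-t^{n_i})/(1-t^{n_{i-1}})$ over odd $i$, and the other is the product over even $i$. The gap is $d=n_1\ge2$. Thus $N=md$ and, up to interchanging $a$ and $b$,
$$a(t)=\mathsf p(t^d),\qquad b(t)=\mathsf C_{d-1}(t)\,\mathsf q(t^d),\qquad \mathsf p\mathsf q=\mathsf C_{m-1},\tag{4}$$
where all coefficients of $\mathsf p$ and $\mathsf q$ are $0$ or $1$.

## 4 Zeros of generating functions of approximate deconvolutions

In this section $\mathbf A$ and $\mathbf B$ are real and $\varepsilon=\|\mathbf W-\mathbf A*\mathbf B\|\le N^{-2}$.

### 4.1 The split attached to an approximation

For $w=e^{\mathrm i\chi(y)}$ with $y$ real, put $\zeta_j(w)=e^{\mathrm i\chi(y+\tau_j)}$. Then $u(\zeta_j(w))=\omega^ju(w)$. By (3), the points $\zeta_1(w),\dots,\zeta_{N-1}(w)$ are the zeros of $G_{\mathbf W}(\cdot,\bar w)$.

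**Lemma 2.** *There is a set $S\subset\{1,\dots,N-1\}$, with $|S|=L-1$ and $S=N-S$, such that for every $|w|=1$ the zeros of $G_{\mathbf A}(\cdot,\bar w)$ are simple and have the form*
$$z_j(w)=\zeta_j(w)+O(\varepsilon),\qquad j\in S.$$
*The same holds for $\mathbf B$ with the complementary set.*

*Proof.* The discs $|z-\zeta_j(w)|\le1/N$ are disjoint. On the $j$-th disc, (3) gives $|G_{\mathbf W}(z,\bar w)|\ge cN|z-\zeta_j(w)|$, while $|(G_{\mathbf W}-G_{\mathbf A}G_{\mathbf B})(z,\bar w)|\le CN\varepsilon$. By Rouché's theorem, $G_{\mathbf A}G_{\mathbf B}$ has exactly one zero $z_j(w)$ in this disc, at distance $O(\varepsilon)$ from the centre. This accounts for $N-1$ zeros, so both factors have full degree.

The zero $z_j(w)$ is continuous in $w$ and belongs to exactly one factor. The two resulting sets of $w$ are closed and disjoint and cover the circle, so one of them is empty. This defines $S$. Finally, $G_{\mathbf A}(\cdot,1)$ is real and $\zeta_{N-j}(1)=\overline{\zeta_j(1)}$, whence $S=N-S$. ∎

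The *attached split* is given by $a(t)=\prod_{j\in S}(1-\omega^jt)$ and $b=\mathsf C_{N-1}/a$. Its power sums $\sigma_k=\sum_{j\in S}\omega^{jk}$ are real and even in $k$. Modulo $t^N$,
$$\log a(t)=-\sum_{k\ge1}\sigma_k\frac{t^k}k,\qquad \log b(t)=\sum_{k\ge1}(1+\sigma_k)\frac{t^k}k.\tag{5}$$

### 4.2 Power sums

Both lower bounds rest on the following estimate.

**Proposition 1.** *For $1\le k\le N/2$ we have $|\sigma_k-\sigma_1|\le N^4\varepsilon\rho^{-k}$.*

*Proof.* For $|w|=1$ define
$$Tf(w)=\sum_{j\in S}f(\zeta_j(w)),\qquad T'f(w)=\sum_{j\in S}f(z_j(w)).$$
The functions $u^l$, $l\in\mathbb Z$, form an orthonormal basis for the inner product $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}(f\bar g)(e^{\mathrm ix})\psi'(x)\,dx$, and $Tu^l=\sigma_lu^l$.

*Step 1: $T'$ preserves the sign of frequencies.* The first row of $\mathbf W$ gives $G_{\mathbf W}(0,s)=\alpha(s)$. Hence
$$G_{\mathbf A}(0,s)G_{\mathbf B}(0,s)=\alpha(s)+O(\sqrt N\varepsilon)\ne0\qquad\text{for }|s|\le1 .$$
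For $n\ge1$, the sum $\sum_{j\in S}z_j(w)^{-n}$ is a polynomial in the coefficients of $G_{\mathbf A}(\cdot,\bar w)/G_{\mathbf A}(0,\bar w)$. It therefore extends holomorphically in $s=\bar w$ to $|s|\le1$, and so has no positive frequencies as a function of $w$.

The last row of $\mathbf W$ is the first row reversed. It shows in the same way that the leading coefficient of $w^{L-1}G_{\mathbf A}(\cdot,1/w)$ has no zeros in $|w|\le1$. So $\sum_{j\in S}z_j(w)^n$ has no negative frequencies.

*Step 2: an approximate eigenfunction.* Let $h$ be as in Lemma 1 with $\theta=-\vartheta=k/N$. Then $u(t)^k=t^kh(1/t)$, and the part of $u^k$ with negative powers is
$$v(t)=\sum_{n\ge1}h_{k+n}t^{-n}.$$
Both $u^k$ and $v$ have derivatives $O(N)$ in the annulus $\bigl||t|-1\bigr|\le1/N$. Hence $T$ and $T'$ differ on each of them by $O(N^2\varepsilon)$, and
$$T'v-\sigma_kv=\sigma_k(u^k-v)-T'(u^k-v)+O(N^2\varepsilon).$$
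By Step 1, the left side has no positive frequencies and the main term on the right has no negative ones. So $Tv-\sigma_kv$ is within $O(N^2\varepsilon)$ of a constant in $L^2$. Taking the inner product with $u^{-n}$, $n\ge1$, gives
$$|\sigma_k-\sigma_n|\,|\langle v,u^{-n}\rangle|\le CN^2\varepsilon.\tag{6}$$
For bounded $n$ we have $\langle v,u^{-n}\rangle=h_{k+n}+O(\|v\|_\infty/N)$. By Lemma 1, $\|v\|_\infty\le C\theta k^{-1-\theta}\rho^k$.

*Step 3: large $k$.* The Vandermonde matrix $(\lambda_i^n)_{i,n=1}^q$ is invertible. By Lemma 1, there is a constant $k_0\ge q$ such that, for each $k_0<k\le N/2$, some $n\le q$ satisfies $|h_{k+n}|\ge c\theta k^{-1-\theta}\rho^k$. Since $\theta k^{-1-\theta}\ge N^{-3/2}$, inequality (6) yields
$$|\sigma_k-\sigma_n|\le CN^{7/2}\varepsilon\rho^{-k}.$$

*Step 4: bounded $k$.* Put $\pi_j=\sum_{i=1}^p\lambda_i^j$ and $J=\{j\ge1:\pi_j\ne0\}$. For fixed $k$ and $n$, expanding $h$ in $\theta$ gives
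$$\langle v,u^{-n}\rangle=-\frac kN\cdot\frac{\pi_{k+n}}{k+n}+O(N^{-2}).$$
So $\sigma_k-\sigma_n=O(N^3\varepsilon)$ whenever $k+n\in J$. Join such positive integers $k$ and $n$ by an edge. We claim that the resulting graph is connected.

By the Vandermonde argument, consecutive elements of $J$ differ by at most $p$. Let $\Delta$ be the set of such differences that occur infinitely often. If $j>j'>k$ and $j,j'\in J$, then $k,\ j'-k,\ k+j-j'$ is a path. So every $k$ is connected to every element of $k+\Delta$, and it suffices to show that $m=\gcd\Delta$ equals $1$.

All large elements of $J$ lie in one class $j_0$ modulo $m$. With $\mu=e^{2\pi\mathrm i/m}$, this gives $\sum_i(\mu\lambda_i)^j=\mu^{j_0}\sum_i\lambda_i^j$ for all large $j$. Distinct exponential sequences are linearly independent, and multiplicities are positive. Hence $\mu^{j_0}=1$ and $\alpha(\mu t)=\alpha(t)$. Condition A forces $m=1$.

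Now fix paths from $2,\dots,k_0$ to $1$. They give $\sigma_k-\sigma_1=O(N^3\varepsilon)$ for $k\le k_0$. Together with Step 3, this proves the proposition. ∎

## 5 Approximation by convolutions of arbitrary real matrices

**Theorem 1.** *Assume Condition A and let $\nu>0$. For $N\ge N_0(\alpha,\nu)$ and all $2\le L\le N-1$,*
$$\rho^{D+N^{1/2+\nu}}\le E(N,L)\le\rho^{D-N^{1/2+\nu}}.$$
*The upper bound is achieved by symmetric matrices.*

We first show that power sums which are extremely close must be equal.

**Lemma 3.** *Fix an integer $m\ge3$. Let $H=\lceil N^{1/2+1/m}\rceil$ and $H\le M\le N/2$, with $N$ large. If $|\sigma_k-\sigma_1|\le\rho^H$ for $1\le k\le M$, then $\sigma_1=\dots=\sigma_M\in\{0,-1\}$.*

*Proof.* A unit $l$ modulo $N$ defines the automorphism $\omega\mapsto\omega^l$, which sends $\sigma_k$ to $\sigma_{kl}$. Each $\sigma_k-\sigma_1$ is an algebraic integer whose conjugates have modulus at most $2N$. Suppose that a proportion at least $\frac12N^{-1/2}$ of the automorphisms send it to a number of modulus at most $2\rho^H$. Then its norm has modulus less than $1$, so it is zero. We apply this test three times.

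We also use the following consequence of inclusion–exclusion. For $n\le N$ and $x\ge N^{1/m}$, the interval $[1,x]$ contains $(1+o(1))x\varphi(n)/n$ integers coprime to $n$, where $\varphi$ is Euler's function.

(i) Let $k\le N^{1/m}$ be a unit. For every unit $l\le\sqrt N$ we have $|\sigma_{kl}-\sigma_l|\le2\rho^H$. The test gives $\sigma_k=\sigma_1$.

(ii) By (i), the stabilizer of $\sigma_1$ contains all products of $m$ distinct primes that are at most $N^{1/m}$ and do not divide $N$. It thus has at least $cN/\log^mN$ elements. The Galois group is abelian, so this stabilizer fixes $\sigma_k-\sigma_1$ for every unit $k$. The test gives $\sigma_k=\sigma_1$ for all units $k\le H$.

By the Pólya–Vinogradov inequality [2], the sum of a non-principal character modulo $N$ over $[1,H]$ has modulus at most $2\sqrt N\log N$. This is less than the number of units in $[1,H]$. So these units generate the whole group, and $\sigma_1\in\mathbb Z$.

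(iii) Let $k\mid N$ and $k\le M$. Automorphisms act on $\sigma_k-\sigma_1$ through $l$ modulo $N/k$. If $k\ge\sqrt N$, the class $l=1$ alone suffices for the test. If $k<\sqrt N$, use the classes $l\le H/k$ coprime to $N/k$, whose proportion is $(1+o(1))H/N$. In both cases $\sigma_k=\sigma_1$. Taking conjugates, we obtain $\sigma_k=\sigma_1$ whenever $\gcd(k,N)\le M$.

It remains to find $\sigma_1$. On $\mathbb Z/N\mathbb Z$ consider $F=1_S-\sigma_11_{\{0\}}$, whose Fourier transform is $\sigma_k-\sigma_1$. By (iii), $F$ is a combination of additive characters of order less than $N/M<\sqrt N$. Hence
$$F^2-F=(\sigma_1^2+\sigma_1)1_{\{0\}}$$
is a combination of characters of order less than $N$. Since $1_{\{0\}}$ involves every character, $\sigma_1^2+\sigma_1=0$. ∎

*Proof of Theorem 1.* **Lower bound.** Take $m\ge3$ with $1/m<\nu$, and put $M=\max(D,H)\le N/2$. Suppose that some real $\mathbf A,\mathbf B$ have error at most $N^{-4}\rho^{M+H}$. By Proposition 1, Lemma 3 and (5), the attached split has gap at least $M+1>D$. This is impossible, so $E\ge N^{-4}\rho^{D+2H}$.

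**Upper bound.** If $D<\sqrt N$, take $\mathbf A=\mathbf B=0$. Otherwise take a split with gap $D$. By symmetry we may assume that $a\equiv1\pmod{t^D}$.

Let $f=\sum f_it^i$ be either $a$ or $(1-t)b$, and let $n$ be its degree. All zeros of $f$ lie on the unit circle, and $f\equiv1\pmod{t^D}$. Since $|f_i|=|f_{n-i}|$, only the indices $0$, $n$ and $D\le i\le n-D$ occur.

First we bound $f$. Put $r=N^{-2/D}$ and let $|z|=1$. For $|\zeta|=1$ we have $|1-r\zeta z|^2\ge r|1-\zeta z|^2$, so $|f(z)|\le r^{-N/2}|f(rz)|$. Also $|\log f(rz)|\le\sum_{k\ge D}Nr^k/k\le1$. Therefore
$$\|f\|_1\le\exp(C\sqrt N\log N).\tag{7}$$

Next define
$$\Phi_f(t,s)=\sum_if_i\,g_i(t)g_i(s),\qquad g_i(t)=u(t)^i\alpha(t)^{n/N}=t^i\alpha(1/t)^{i/N}\alpha(t)^{(n-i)/N}.$$
We have $\|g_i\|_1\le C$. Apply Lemma 1 in $t$ and in $1/t$. For each index $i$ that occurs, the coefficients of $t^{-k}$ and $t^{n+k}$ in $g_i$ are $O(\rho^{D+k})$ for $k\ge1$. Here we use that $g_0$ has no negative powers and $g_n$ has no powers above $n$. Consequently, the coefficients of $\Phi_f$ at distance $k$ from the square $[0,n]^2$, in the maximum norm, have total modulus $O(\rho^{D+k}\|f\|_1)$.

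Put $\Phi=\Phi_{(1-t)b}$. It vanishes on $ts=1$, so $\Psi=\Phi/(1-ts)$ is holomorphic near the torus. By (3), $G_{\mathbf W}=\Phi_a\Psi$. The coefficients of $\Psi$ are
$$\Psi_{k,l}=\sum_{j\ge0}\Phi_{k-j,l-j}=-\sum_{j\ge1}\Phi_{k+j,l+j}.$$
Use the first expression when $\min(k,l)<0$ and the second when $\max(k,l)\ge K$. Only coefficients of $\Phi$ outside $[0,K]^2$ appear, and one at distance $j$ from this square appears at most $2j$ times. So the coefficients of $\Psi$ outside $[0,K-1]^2$ have total modulus $O(\rho^D\|b\|_1)$. Those inside have total modulus $O(N\|b\|_1)$.

Let $\mathbf A$ and $\mathbf B$ consist of the coefficients of $\Phi_a$ in $[0,L-1]^2$ and of $\Psi$ in $[0,K-1]^2$. They are real and symmetric, and
$$\|\mathbf W-\mathbf A*\mathbf B\|\le\|\Phi_a\Psi-G_{\mathbf A}G_{\mathbf B}\|_1\le CN\rho^D\|a\|_1\|b\|_1 .$$
Since $\|b\|_1\le N\|(1-t)b\|_1$, estimate (7) completes the proof. ∎

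**Remark 1.** In particular, under Condition A and for large $N$, no exact deconvolution into real factors of sizes at least $2$ exists. This holds for every order $p$, with no assumption of symmetry or diagonality.

## 6 Approximation by convolutions of non-negative definite matrices

**Theorem 2.** *Assume Condition A. For $N\ge N_0(\alpha)$ and all $2\le L\le N-1$,*
$$N^{-20}\rho^{D_+}\le E_+(N,L)\le C\rho^{D_+}.$$

Section 6.1 proves the upper bound. The lower bound is proved in Section 6.3, using a lemma from Section 6.2.

### 6.1 Construction of $\mathbf A$ and $\mathbf B$

If $D_+$ is below a suitable constant, take $\mathbf A=\mathbf B=0$. Otherwise take a split (4) with $d=D_+$, and let $\beta$ be the Taylor polynomial of $\alpha^{1/m}$ of degree $d-1$. By Lemma 1, $\beta=\alpha^{1/m}(1+O(\rho^d/m))$ in the closed unit disc. So $\beta$ has no zeros there, and $\|\beta^m-\alpha\|_\infty\le C\rho^d$.

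Put $P=\beta(t)\beta(s)$ and $Q=(ts)^d\beta(1/t)\beta(1/s)$, and define
$$G_{\mathbf A}=P^{\deg\mathsf p}\,\mathsf p(Q/P),\qquad G_{\mathbf B}=\frac{P-Q}{1-ts}\,P^{\deg\mathsf q}\,\mathsf q(Q/P).$$
These are gf of matrices of sizes $L$ and $K$. The polynomials $P$, $Q$ and $(P-Q)/(1-ts)=G_{\mathbf W_d(\beta)}$ are gf of non-negative definite matrices. Sums and products preserve this property, so $\mathbf A,\mathbf B\succeq0$. Finally,
$$G_{\mathbf A}G_{\mathbf B}=\frac{P^m-Q^m}{1-ts}=G_{\mathbf W_N(\beta^m)},$$
and (2) bounds the error by $C\rho^d$. ∎

**Remark 2.** Neither part of Condition A can be deleted. Let $N$ be even. If $\alpha(t)=\beta(t^2)$, then $G_{\mathbf W}=(1+ts)G_{\mathbf W_{N/2}(\beta)}(t^2,s^2)$. If $\alpha=\beta^2$, then the construction above with $m=2$ is exact. For $\beta=1-\lambda t$, this gives tridiagonal factors for a stationary AR(2) model with $\phi_1^2+4\phi_2=0$. That case has to be added to Theorem 3 of the arXiv version of [5], a theorem we do not use.

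### 6.2 Stability of non-negative splits

From now on, we index the coefficients of $a$ and $b$ symmetrically about zero, by integers or half-integers. Then $a$ and $b$ are even sequences, and $a*b$ is the indicator of a set $I$ of $N$ consecutive points. The numbers $a(1)$ and $b(1)$ are the sums of the sequences, and $a(1)b(1)=N$.

**Lemma 4.** *There is an absolute constant $\delta_0>0$ with the following property. Let $(a,b)$ be a split. Let $\tilde a,\tilde b$ be even non-negative sequences on the corresponding lattices, supported in $[-N,N]$. Suppose that, for some $\delta\le\delta_0N^{-3/2}$,*
$$\|\tilde a-a\|_1\le\delta a(1),\qquad\|\tilde b-b\|_1\le\delta b(1),\qquad\|\tilde a*\tilde b-a*b\|_1\le\delta .$$
*Then all coefficients of $a$ and $b$ are $0$ or $1$.*

*Proof.* Put $f=\tilde a*\tilde b$ and $\eta=N\delta$. For $n\in I$ let $F(x)=|x-n|$, and consider
$$V=\sum_{i+j=i'+j'}\tilde a_i\tilde a_{i'}\tilde b_j\tilde b_{j'}\bigl[F(i+j')+F(i'+j)-2F(i+j)\bigr].$$
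Every term is non-negative because $F$ is convex. When $i+j=n$, the bracket equals $2|i-i'|$. Keeping only these terms, we get
$$V\ge2f_n\Bigl(f_n-\max_{i+j=n}\tilde a_i\tilde b_j\Bigr).$$
On the other hand, the constraint can be written as $j-i'=j'-i$. Using the evenness of $\tilde a$ twice, we find
$$V=2\sum_{i,j}\tilde a_i\tilde b_jF(i+j)(f_{j-i}-f_{i+j})=2\sum_{i,j}\tilde a_i\tilde b_j(f_{i+j}-1)\bigl(F(j-i)-F(j+i)\bigr).$$
Hence $V\le4N\sum_kf_k|f_k-1|\le8\eta$.

Since $|f_n-1|\le\delta$, the $n$-th antidiagonal of $(\tilde a_i\tilde b_j)$ is within $O(\eta)$ of a coordinate vector in $\ell^1$. The same holds for $(a_ib_j)$, because the two matrices differ by $O(\eta)$ in $\ell^1$.

The end coefficients of $a$ and $b$ equal $1$. So every $a_i$ and $b_j$ is within $O(\eta)$ of $0$ or $1$. Rounding gives a split $(a^0,b^0)$ with $\sum|a_ib_j-a^0_ib^0_j|=O(N\eta)$. Summing over one index and dividing by $N$, we obtain
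$$\Bigl\|\frac a{a(1)}-\frac{a^0}{a^0(1)}\Bigr\|_1+\Bigl\|\frac b{b(1)}-\frac{b^0}{b^0(1)}\Bigr\|_1=O(\eta).$$

Rescale the four polynomials to equal $1$ at $t=1$, and put $g=a/a^0=b^0/b$. Then
$$2-g-\frac1g=\frac{N(a-a^0)(b-b^0)}{\mathsf C_{N-1}}.$$
On each circle $|t-\omega^j|=1/N$ we have $|\mathsf C_{N-1}|\ge c$, so the right side is $O(N\eta^2)=O(\delta_0^2)$. If $g$ were real and negative, the left side would be at least $4$. For small $\delta_0$, therefore, $g$ has winding number zero along this circle. The only possible zero or pole inside is $\omega^j$, so there is none. Thus $g$ is constant, and the two splits coincide. ∎

### 6.3 The lower bound

Let $\mathbf A,\mathbf B\succeq0$ have error $\varepsilon\le N^{-20}$. We show that the attached split is non-negative. Put $\gamma=\sigma_1$ and
$$\hat a(x)=\frac1{a(1)}\sum_ka_ke^{\mathrm ikx}=\prod_{j\in S}\frac{\sin\frac12(\tau_j-x)}{\sin\frac12\tau_j},\qquad r(x,y)=\log\frac{\sin\frac12(\chi(x)-\chi(y))}{\sin\frac12(x-y)}.$$
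The function $r$ is symmetric and $2\pi$-periodic in each variable. For $|\operatorname{Im}x|,|\operatorname{Im}y|\le\frac12\log(1/\rho)$, it is holomorphic and
$$r(x,y)=\tfrac12\cot\tfrac12(x-y)\,\bigl(\xi(x)-\xi(y)\bigr)+O(N^{-2})=O(1/N).\tag{8}$$

*Step 1: the normalized kernel of $\mathbf A$.* For real $y$ and $x$, write $r(x,y)=\sum_lr_l(x)e^{\mathrm ily}$. By (8), $|r_l(x)|\le CN^{-1}\rho^{|l|/2}$. For $1\le|l|\le N/2$, Proposition 1 gives
$$|\sigma_l-\gamma|\le\min(2N,N^{-16}\rho^{-|l|})\le2N^{-13/4}\rho^{-|l|/4}.$$
For larger $|l|$, use the bound $2N$. It follows that
$$\sum_{j\in S}r(x,y+\tau_j)=\gamma r(x,y)+\mu(x)+O(N^{-4}),\qquad\mu=(L-1-\gamma)r_0.\tag{9}$$

The kernel
$$\mathcal K(x,y)=e^{-\mathrm i(L-1)(\chi(x)-\chi(y))/2}\,G_{\mathbf A}(e^{\mathrm i\chi(x)},e^{-\mathrm i\chi(y)})$$
is Hermitian and non-negative definite, and $\mathcal K(y,y)>0$ by Lemma 2. Suppose that $x-y$ is at distance at least $N^{-10}$ from $(2\pi/N)\mathbb Z$. Factor $G_{\mathbf A}$ by Lemma 2 and replace each $z_j$ by $\zeta_j$. The total relative error is $O(N^{-9})$. Together with (9), this gives
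$$\frac{\mathcal K(x,y)}{\mathcal K(y,y)}=\hat a(x-y)\,e^{\gamma r(x,y)-\gamma r(y,y)+\mu(x)-\mu(y)}\bigl(1+O(N^{-4})\bigr).$$
Combine this with the conjugate of the same formula for $(y,x)$. The function $\mu$ cancels, and
$$X(x,y):=\frac{\mathcal K(x,y)}{\sqrt{\mathcal K(x,x)\mathcal K(y,y)}}=\hat a(x-y)\,e^{\gamma\tilde r(x,y)}\bigl(1+O(N^{-4})\bigr),\tag{10}$$
where $\tilde r(x,y)=r(x,y)-\frac12r(x,x)-\frac12r(y,y)$. The same formula holds for $\mathbf B$ and $b$, with $-1-\gamma$ in place of $\gamma$.

*Step 2: a bound for $\gamma$.* We have $|X|\le1$ and $|\gamma|\le N$. By (8) and (10), $|\hat a|\le C$ outside the $N^{-10}$-neighbourhood of $(2\pi/N)\mathbb Z$. Bernstein's inequality extends this bound to the whole line. Thus $\|a\|_\infty\le Ca(1)$, and likewise $\|b\|_\infty\le Cb(1)$.

Since $\|b\|_\infty\ge1$, we get $b(1)\ge c$ and $\|a\|_\infty\le CN$. Apply Carathéodory's coefficient inequality to $\log a(t)=-\gamma t+\cdots$ in the unit disc. It gives $|\gamma|\le2\log(CN)$.

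*Step 3: averaging.* Put $\delta=N^{-2}\log^2N$ and
$$\frac1{2\pi}\int_0^{2\pi}e^{\gamma\tilde r(x+y,y)}dy=\sum_{n\in\mathbb Z}\ell_ne^{\mathrm inx}.$$
The sequence $\ell$ is real and even, and its sum is $1$. The main term in (8) has zero mean along each line $x-y=\text{const}$. By Step 2, the integral is therefore $1+O(\delta)$ throughout the strip $|\operatorname{Im}x|\le\frac12\log(1/\rho)$. Hence
$$|\ell_n-1_{\{0\}}(n)|\le C\delta\rho^{|n|/2}.\tag{11}$$

For $k\in\mathbb Z+(L-1)/2$, the integral of $X(x,y)e^{-\mathrm ik(x-y)}$ over $[0,2\pi]^2$ is non-negative. Formula (10) holds outside a set of measure $O(N^{-9})$, and both its sides are bounded. Therefore
$$(a*\ell)_k\ge-CN^{-4}a(1).$$

Let $\tilde a$ be the positive part of $a*\ell$, restricted to $[-N,N]$. Since $\|a\|_1\le CNa(1)$, the discarded tail is exponentially small by (11). So
$$\|\tilde a-a*\ell\|_1\le CN^{-3}a(1),\qquad\text{and hence}\qquad\|\tilde a\|_1\le(1+CN^{-3})a(1).$$
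Also $\|a*\ell-a\|_1\le C\delta\|a\|_1$. These bounds give first $\|a\|_1\le2a(1)$ and then $\|\tilde a-a\|_1\le C\delta a(1)$.

Define $\ell'$ and $\tilde b$ from $\mathbf B$ in the same way. A shift by $n$ changes the indicator $a*b$ by at most $2|n|$ in $\ell^1$, and $\ell*\ell'$ has sum $1$. Thus
$$\|\tilde a*\tilde b-a*b\|_1\le CN^{-2}+2\sum_n|n|\,|(\ell*\ell')_n|\le C\delta .$$

*Step 4: conclusion.* Since $\delta=o(N^{-3/2})$, Lemma 4 shows that the attached split is non-negative. Its gap $d$ satisfies $2\le d\le D_+$. One of its polynomials is $1+t^d+\cdots$, so (5) gives $|\sigma_d-\sigma_1|=d$. By Proposition 1,
$$\varepsilon\ge N^{-4}\rho^d\ge N^{-4}\rho^{D_+}.$$
Hence $E_+\ge\min(N^{-20},N^{-4}\rho^{D_+})$, and Theorem 2 is proved. ∎

**Corollary 1.** *Assume Condition A and let $N$ be large.*

*(a) If $L\mid N$, then $N^{-20}\rho^L\le E_+(N,L)\le C\rho^L$.*

*(b) If $N$ is composite with least prime factor $m$, then $N^{-20}\rho^{N/m}\le\min_LE_+(N,L)\le C\rho^{N/m}$.*

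*(c) If $N$ is prime, then $E_+(N,L)\ge N^{-20}$ for all $2\le L\le N-1$.*

*Proof.* If $L\mid N$, the chain $1,L,N$ has gap $L$, and no gap exceeds $L$. The gap of every non-negative split is a proper divisor of $N$ greater than $1$. Now apply Theorem 2. ∎

**Remark 3.** Non-negative definiteness can cost an exponential factor. Let $N=5d$, where $d\ge7$ is prime, and let $L=2d+1$. The polynomial $a=1-2\cos(2\pi/5)t^d+t^{2d}$ shows that $D\ge d$. Neither of the chains $1,5,N$ and $1,d,N$ gives the required degrees, so $D_+=0$. Hence $E\le\rho^{N/5-o(N)}$, whereas $E_+\ge N^{-20}$.

## 7 Conclusion

For stationary autoregressive noise satisfying Condition A, we have found the exponential order of the least error of blind deconvolution for every window length, both with and without non-negative definiteness. The noise enters this order only through $\rho$. Everything else is determined by the arithmetic of $N$ and $L$.

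For HSLRA with red noise and even $N$, the window $L=N/2$ and the explicit weights of Section 6.1 reproduce the squared likelihood norm with relative error $O(|\phi_1|^{N/2})$. No other window and no other non-negative definite weights improve on this by more than a power of $N$. Adding one observation, if it makes $N$ prime, raises the least error to at least $N^{-20}$.

The exponent $20$ has not been optimized. We leave open the exact order of $E_+$ when $D_+=0$, and the rates for models outside Condition A.
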